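# On self-training of summary data beyond the observed sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training resamples the summary statistics of $n$ individuals to imitate a smaller training sample and an independent validation sample. We determine how far it can be pushed in the opposite direction, to forecast the accuracy of a method trained on $N\ge n$ individuals. We work in a Gaussian linear model with $p/n\to\gamma$ and $m$ independent linkage disequilibrium blocks of length $d\gg\log m$. The methods are bounded and blockwise but otherwise arbitrary. The effects are arbitrary, with heritability at most $h^2$ in total and at most $Bh^2/m$ in each block. Writing $N/n=1+c\sqrt{\log m/d}$, we find a sharp horizon at

$$c^*=\frac2\pi\sqrt{2+\frac{4\gamma}{Bh^2}}.$$

For $0<c<c^*$, the optimal worst-case forecasting error is $m^{-\alpha(c/c^*)+o(1)}$ for an explicit function $\alpha$. A signed average of pseudo-validation scores attains it. For $c>c^*$, no procedure based on summary data is consistent in the worst case, even if the linkage disequilibrium is known.

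**Keywords:** Genetic prediction; Learning curves; Minimax lower bounds; Resampling; Summary statistics.

## 1 Introduction

Polygenic risk scores are usually built from the summary statistics of a genome-wide association study (GWAS). Many popular methods are nonlinear and are fitted separately on each linkage disequilibrium (LD) block (Mak et al., 2017; Ge et al., 2019). Self-training evaluates such methods without individual records, by splitting the summary statistics into pseudo-training and pseudo-validation parts (Zhao et al., 2021).

Su et al. (2025) analyze this procedure in high dimensions. For linear estimators and a training size $n^{\rm(tr)}<n$, they find that a pseudo-split and a real split have the same limiting accuracy, and they suggest that the conclusion extends to nonlinear estimators. Their resampling noise is proportional to $\sqrt{n^{\rm(tr)}(n-n^{\rm(tr)})}$, so the algorithm stops at $n$. The sizes that matter for planning a study lie beyond that point. For linear estimators one can evaluate their explicit formulas at a larger size. For nonlinear estimators, projections usually rely on a fitted model for the effects (Chatterjee et al., 2013).

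In this paper, we find the exact range of training sizes over which self-training extends to all bounded blockwise methods, with Gaussian data, long LD blocks and no distributional model for the effects. First, we show that pseudo-splits combined with weights of both signs forecast every such method up to the horizon $c^*$. Second, we construct two genetic architectures that present summary data cannot reliably distinguish. Just beyond the horizon, one of them permits prediction of the entire heritability and the other does not. Third, we show that the error exponent of our procedure is optimal at every $0<c<c^*$. The lower bounds use effects that are dependent within blocks, so they do not apply under the i.i.d. effects assumed by Su et al. (2025).

Several earlier ideas enter our work. Splitting a Gaussian vector by added noise is the coupled bootstrap (Oliveira et al., 2024), and extrapolating in the added noise is due to Cook and Stefanski (1994). Signed extrapolation in the sample size originates in the species problem (Good and Toulmin, 1956; Orlitsky et al., 2016). Polyanskiy and Wu (2019) found the optimal exponent for that problem by duality and complex analysis. A sharp exponent for extrapolating ridge risk curves appears in arXiv:2612.50236.

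For arbitrary methods, the closest results concern sample amplification. A Gaussian sample in dimension $d$ can be enlarged by a fraction of order $d^{-1/2}$ and no more (Axelrod et al., 2020, 2024). Feldman et al. (2026) use amplification to evaluate arbitrary rules at the present sample size. Our horizon exceeds the amplification range by a factor of order $\sqrt{\log m}$. We know of no earlier determination of its order, its constant or the error exponent. Our constructions use linear prediction (Wiener, 1949), random spherical codes (Shannon, 1959), channel dispersion (Polyanskiy et al., 2010) and soft covering (Han and Verdú, 1993; Hayashi, 2006).

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 evaluates them numerically. Section 5 discusses limitations, and the supplementary material contains all proofs. Limits are taken as $m\to\infty$, and $K$ denotes a constant that may change between lines. We write $\phi_v$ for the density of $N(0,vI_d)$ and $\varphi$ for the standard normal density on $\mathbb R$. The Fourier transform is $\hat g(\omega)=\int e^{i\omega u}g(u)\,du$. Throughout, $\Omega=\sqrt{\log m}$.

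## 2 Forecasting from summary data

### 2.1 The model and data

Let $\mathbf y=\mathbf X\beta+\boldsymbol\epsilon$ with $\mathbf X\in\mathbb R^{n\times p}$. The summary data are $\mathbf s=\mathbf X^\top\mathbf y/n$ and a reference panel $\mathbf W$ with at least two rows.

**Condition 1.** We have $p=md$, $m\to\infty$, $d/\log m\to\infty$ and $p/n\to\gamma\in(0,\infty)$.

**Condition 2.** The rows of $\mathbf X$ and $\mathbf W$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_m)$ has positive definite $d\times d$ blocks. The errors are i.i.d. centered Gaussian, independent of $(\mathbf X,\mathbf W)$, and the phenotype has variance one.

**Condition 3.** For fixed $h^2\in(0,1)$ and $B\in[1,\infty]$, the effect vector belongs to

$$\mathcal B=\{\beta:\ \beta^\top\Sigma\beta\le h^2,\ \ \beta_j^\top\Sigma_j\beta_j\le Bh^2/m\ \text{ for every block } j\}.$$

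The case $B=1$ describes evenly spread heritability, and $B=\infty$ removes the restriction on blocks. Define

$$P=\frac{Bh^2}{\gamma},\qquad \kappa=\frac2P,\qquad \sigma^2=\frac{2}{(1+\kappa)d},\qquad c^*=\frac2\pi\sqrt{2(1+\kappa)}.$$

Thus $P$ is the largest limiting signal-to-noise ratio of a block.

### 2.2 Training methods and performance measures

A *method* $f=(f_1,\dots,f_m)$ consists of measurable maps $f_j:\mathbb R^d\to\mathbb R^d$ with $f_j^\top\Sigma_jf_j\le1/m$. It may depend on $N$ and on all rows of $\mathbf W$ except two, denoted $\mathbf w$ and $\mathbf w'$. We condition on the rows that it uses.

Let $\mathbf s_N$ be the summary statistic of an independent study of size $N\ge n$, and let $\hat\beta_N$ have blocks $f_j(\mathbf s_{N,j})$. Its out-of-sample accuracy is

$$R_N^2=C_N^2/D_N,\qquad C_N=\hat\beta_N^\top\Sigma\beta,\qquad D_N=\hat\beta_N^\top\Sigma\hat\beta_N .$$

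The bound on $f_j$ is mild. Suppose that $B<\infty$, that $\Sigma$ has bounded eigenvalues, and that $\|f_j(\mathbf s)\|\le K\|\mathbf s\|$, as for thresholding and blockwise ridge or elastic net with a fixed ridge penalty. After a constant rescaling, which leaves $R_N^2$ unchanged, truncating $f_j$ to meet the bound alters $\hat\beta_N$ with probability tending to zero.

In the lower bounds, a *forecast* is any function of $(\mathbf s,\mathbf y,\mathbf W,\Sigma,f)$, possibly randomized.

### 2.3 Signed self-training

For $t_0>0$, define

$$\ell(u)=1-\kappa(e^{\sigma u/2}-1),\qquad t(u)=t_0e^{\sigma u}/\ell(u)^2. \tag{1}$$

For $u=o(\sqrt d)$, the definitions of $\sigma$ and $c^*$ give

$$\log\frac{t(u)}{t_0}=(1+o(1))\,\frac{u}{2\Omega/\pi}\;c^*\sqrt{\frac{\log m}{d}}. \tag{2}$$

**Algorithm 1.** Set $t_0=n/N$ and take a weight function $k$. For each $u$ in its support, perform the following steps with $t=t(u)$.

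1. Set $\mathbf s^{\rm(tr)}=\mathbf s+\sqrt{(t-1)/n}\;\mathbf w$ and $\mathbf s^{\rm(v)}=\mathbf s-\mathbf w/\sqrt{n(t-1)}$.
2. Fit $\hat\beta_j=f_j(\ell(u)\,\mathbf s^{\rm(tr)}_j)$ on every block.
3. Compute $\hat C(u)=\sum_j\langle\mathbf s_j^{\rm(v)},\hat\beta_j\rangle$ and $\hat D(u)=\sum_j\langle\mathbf w_j',\hat\beta_j\rangle^2$.

Return $\hat C=\int k(u)\hat C(u)\,du$ and $\hat D=\int k(u)\hat D(u)\,du$.

Step 1 is the pseudo-split of Su et al. (2025) at $n^{\rm(tr)}=n/t$, with each part divided by its sample size and with $n\Sigma$ as the resampling covariance. The algorithm does not need to know $\Sigma$.

### 2.4 Intuition for the horizon

The following heuristic explains the constant. In the variable $u$, the learning curve of a bounded method has amplitude at most about $e^{-\omega^2/2}$ at frequency $\omega$. Self-training measures the curve on a half-line with noise $m^{-1/2}=e^{-\Omega^2/2}$. The causal filter with gain $\max(e^{-\omega^2/2},e^{-\Omega^2/2})$ has delay

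$$\frac1\pi\int_{\mathbb R}\frac{\min(\omega^2,\Omega^2)}{2\omega^2}\,d\omega=\frac{2\Omega}{\pi}.$$

One expects to predict the curve this far ahead. By (2), that distance corresponds to $c=c^*$.

## 3 Asymptotic results

The error exponent is

$$\alpha(r)=\sup_{\lambda>0}\Big\{\Lambda(\lambda)-\frac{2r\lambda}{\pi}\Big\},\qquad \Lambda(\lambda)=\frac{\lambda+\arctan\lambda-\lambda^2\arctan(1/\lambda)}{\pi}.$$

The function $\Lambda$ increases from $0$ to $1/2$ and has initial slope $2/\pi$. Hence $\alpha$ is convex, $\alpha(0)=1/2$, and $0<\alpha(r)<1/2$ for $0<r<1$.

### 3.1 Forecasting within the horizon

Call a sequence of functions $J=J_m$ *regular* if $J$ is analytic in a neighborhood of the strip $|\mathrm{Im}\,z|\le\Omega$ and, uniformly on that strip,

$$|J(u+iy)|\le2\exp\{(1+o(1))y^2/2\}. \tag{3}$$

The first lemma shows that learning curves are regular, and the second extrapolates regular functions.

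**Lemma 3.1.** *Assume Condition 1. Let $t_0\to1$, $\|\mu\|^2\le Bh^2n/m$ and $\xi\sim N(0,I_d)$. For measurable $G$ with $|G|\le1$, the function*

$$u\mapsto\mathbb E\,G\big(\ell(u)\mu+\sqrt{t_0e^{\sigma u}}\,\xi\big)$$

*has a regular extension. It satisfies (3) without the factor $2$, uniformly in $\mu$ and $G$.*

**Lemma 3.2.** *Let $0<r<1$ and $0<a<\alpha(r)$. There are a constant $A$ and real functions $k=k_m$, supported on $[2r\Omega/\pi,A\Omega]$, such that $\|k\|_1=o(m^{1/2-a})$ and*

$$\int k(u)J(u)\,du-J(0)=o(m^{-a}).$$

*The last bound is uniform over regular $J$ that share the $o(1)$ term in (3).*

**Theorem 3.3.** *Assume Conditions 1–3. Let $N\ge n$ and $N/n=1+(c+o(1))\sqrt{\log m/d}$ with $0\le c<c^*$. For every $0<a<\alpha(c/c^*)$, there is a choice of $k$ in Algorithm 1 such that*

$$\sup_{\Sigma,\,f,\,\beta\in\mathcal B}\mathbb P\big(|\hat C-C_N|+|\hat D-D_N|>m^{-a}\big)\to0 .$$

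*In particular, $\hat C^2/\hat D=R_N^2+O_p(m^{-a})$ whenever $D_N$ is bounded away from zero.*

The theorem requires no linearity, continuity or stability of the method. At $N=n$ it gives error $m^{-1/2+o(1)}$.

### 3.2 Impossibility beyond the horizon

**Theorem 3.4.** *Assume Conditions 1–3 with $B<\infty$, and let $N/n\ge1+c\sqrt{\log m/d}$ with $c>c^*$. For every sequence $\Sigma$, there are priors $\Pi_0,\Pi_1$ on $\mathcal B$ and a method $f^*$ with $D_N\to1/B$ such that:*

1. *The laws of $(\mathbf s,\mathbf y,\mathbf W)$ under $\Pi_0$ and $\Pi_1$ are mutually contiguous.*
2. *Under $\Pi_1$, the method $f^*$ has $R_N^2=h^2+o_p(1)$.*
3. *Under $\Pi_0$, the method $f^*$ has $R_N^2\le h^2P/(1+P)+o_p(1)$, and every method satisfies*
$$C_N^2\le\frac{h^2P}{P+n/N}\,D_N+o_p(1).$$

*Consequently, no forecast of $R_N^2$ for $f^*$ is uniformly consistent over $\mathcal B$. When $B=\infty$ and $c>c^*=2\sqrt2/\pi$, there is likewise a method with $D_N$ bounded away from zero and no uniformly consistent forecast.*

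For $B=1$ and $N/n\to1$, the second architecture limits accuracy to $h^4/(h^2+\gamma)$, while the first allows accuracy $h^2$. Present data therefore cannot tell whether a slightly larger study will close the whole gap between these values. The method $f^*$ is least squares over a finite dictionary of effect patterns.

*Proof sketch.* Under $\Pi_1$, most nonzero block effects lie near a random spherical code. Under $\Pi_0$, most are isotropic. Present data can detect the code only in blocks where the noise happens to be unusually favorable. We perturb each codeword by a signed mixture that nearly cancels the contribution of those blocks, and assign the negative part of the mixture to the other prior. The mixture comes from the reciprocal of the filter used in Lemma 3.2, which is why the constants agree.

### 3.3 Optimality of the exponent

The next lemma says that a regular function that is too small at one intermediate distance remains small past the horizon.

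**Lemma 3.5.** *For $0<r<1$ and $a>\alpha(r)$, there is $r_1>1$ with the following property. Suppose that $J$ is regular, that $|J|\le m^{-1/2}$ on $[0,L_m\Omega]$ for some $L_m\to\infty$, and that $|J|\le m^{-a}$ on $[-2r\Omega/\pi,0]$. Then $J(-2r_1\Omega/\pi)\to0$.*

The priors of Theorem 3.4 separate just past the horizon. Lemma 3.5 forces them to differ by a definite amount before it, which gives the matching lower bound.

**Theorem 3.6.** *Assume Conditions 1–3. Let $N/n=1+(c+o(1))\sqrt{\log m/d}$ with $0<c<c^*$, and let $a>\alpha(c/c^*)$. For every sequence $\Sigma$, there is a method with $D_N$ bounded away from zero for which every forecast $\hat R^2$ satisfies*

$$\limsup_{m\to\infty}\ \sup_{\beta\in\mathcal B}\mathbb P\big(|\hat R^2-R_N^2|>m^{-a}\big)>0 .$$

## 4 Numerical illustration

The exponent has the parametric form $r=1-\lambda\arctan(1/\lambda)$ and $\alpha=(\arctan\lambda-r\lambda)/\pi$.

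| $r=c/c^*$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| $\alpha(r)$ | 0.50 | 0.27 | 0.16 | 0.06 | 0.014 | 0 |

European-ancestry genomes are commonly divided into about $m=1700$ LD blocks (Berisa and Pickrell, 2016). With $p=10^6$, the formula places the horizon about 10% above $n$ when $B=\infty$. It is about 30% above $n$ when $B=1$, $h^2=0.5$ and $n=5\times10^5$. These figures evaluate an asymptotic formula and are not finite-sample guarantees.

## 5 Discussion

In the Gaussian block model, self-training extends to all bounded blockwise methods and to training sizes above $n$. Theorems 3.3, 3.4 and 3.6 give the exact reach and error exponent of this extension. Forecasting at any fixed multiple $N/n>1$ requires further restrictions on the method or on the effects.

Our results have several limitations. The lower bounds are worst-case statements, and particular methods or i.i.d. effects may allow longer forecasts. The factors $m^{o(1)}$ may be large at genomic values of $m$, so Algorithm 1 mainly shows that the lower bounds are attained. We have not treated non-Gaussian genotypes, unequal or short blocks, or the boundary $c=c^*$.

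# Supplementary material

## S.1 Preliminary results

In the *sequence model*, $\mathbf s\sim N(\Sigma\beta,\Sigma/n)$ and $\mathbf s_N\sim N(\Sigma\beta,\Sigma/N)$. These vectors, the panel and the standard normal responses of both studies are all independent.

**Lemma S.1.** *Under Conditions 1–3, for every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $m$, all $N\ge n$, all $\Sigma$ and all $\beta\in\mathcal B$. An event with probability at most $\delta$ in either the regression model or the sequence model has probability at most $\varepsilon$ in the other.*

*Proof.* Let $b=\Sigma^{1/2}\beta$ and $v=\|\mathbf y\|^2/n$. In the regression model, Gaussian conditioning gives

$$\sqrt n\,\Sigma^{-1/2}\mathbf s\mid\mathbf y\ \sim\ N\big(v\sqrt n\,b,\ v(I-bb^\top)\big).$$

In the sequence model, this law is $N(\sqrt n\,b,I)$. Since $\|b\|^2\le h^2<1$, both Kullback–Leibler divergences are at most $K\{1+(p+n)(v-1)^2\}$ when $1/2\le v\le2$. The same holds for the second study with $N$ in place of $n$.

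The responses have the same law in both models. They therefore determine an event of probability at least $1-\varepsilon/2$ on which all these divergences are bounded by a constant. Condition on that event and apply $Q(E)\log\{1/Q'(E)\}\le\mathrm{KL}(Q\|Q')+\log2$. ∎

By Markov's inequality, the lemma also applies after averaging over a prior. It thus suffices to prove the theorems in the sequence model. There we write

$$\mu_j=\sqrt n\,\Sigma_j^{1/2}\beta_j,\qquad x_j=\sqrt n\,\Sigma_j^{-1/2}\mathbf s_{N,j},\qquad F_j(x_j)=\sqrt m\,\Sigma_j^{1/2}f_j(\mathbf s_{N,j}).$$

The $x_j\sim N(\mu_j,(n/N)I_d)$ are independent, and the present data have the same form with noise variance one. A method is any collection of maps with $\|F_j\|\le1$, and

$$C_N=\frac1{\sqrt{nm}}\sum_j\langle\mu_j,F_j(x_j)\rangle,\qquad D_N=\frac1m\sum_j\|F_j(x_j)\|^2. \tag{S1}$$

For fixed $\beta$, both have variance at most $1/m$.

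We use the following function on the closed upper half-plane, where the logarithm has imaginary part in $[0,\pi]$:

$$U(z)=\frac{z^2}{2}+\frac{i(z^2-1)}{2\pi}\log\frac{1+z}{1-z}-\frac{iz}{\pi},\qquad U_\Omega(z)=\Omega^2U(z/\Omega).$$

The function $U$ is continuous there and analytic in the interior. It continues analytically to the unit disc and satisfies $U(-\bar z)=\overline{U(z)}$. Direct substitution and expansion give

$$\mathrm{Re}\,U(x)=\tfrac12\min(x^2,1)\ \ (x\in\mathbb R),\qquad U(i\lambda)=\Lambda(\lambda), \tag{S2}$$

$$U(z)=-\frac{2iz}\pi+\frac{z^2}2+O(|z|^3)\ \ (z\to0),\qquad |U(z)-\tfrac12|\le\frac K{1+|z|}. \tag{S3}$$

Thus $1/2-\mathrm{Re}\,U$ is the Poisson integral of $(1-x^2)_+/2$. A convolution of symmetric unimodal functions is largest at zero, so

$$\Lambda(\lambda)\le\mathrm{Re}\,U(x+i\lambda)\le1/2. \tag{S4}$$

### S.1.1 Proof of Lemma 3.1

The density of $N(\ell(z)\mu,t_0e^{\sigma z}I_d)$ at a point $x$ is analytic in $z=u+iy$. Substitute

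$$x'=\frac{x-(1+\kappa)\mu}{\sqrt{t_0e^{\sigma u}}},\qquad b=\frac{\kappa\mu}{\sqrt{t_0}}.$$

The integral of the modulus of the density becomes

$$\int\frac{e^{-\frac12\{\cos(\sigma y)\|x'\|^2+2\cos(\sigma y/2)\langle x',b\rangle+\|b\|^2\}}}{(2\pi)^{d/2}}\,dx'
=(\cos\sigma y)^{-d/2}\exp\Big\{\frac{\|b\|^2(1-\cos\sigma y)}{4\cos\sigma y}\Big\}.$$

We have $\sigma\Omega\to0$ and $\|b\|^2\le(2\kappa+o(1))d$. For $|y|\le\Omega$, the logarithm of the right side is therefore at most

$$(1+o(1))(1+\kappa)d\sigma^2y^2/4=(1+o(1))y^2/2.$$

The integrand is locally dominated for $|\sigma y|<\pi/2$, so its integral against $G$ is analytic there. ∎

### S.1.2 Proof of Lemma 3.2

Choose $\lambda$ with $a'=\Lambda(\lambda)-2r\lambda/\pi>a$, and fix $0<\eta<a'-a$. Put $\Delta=2r\Omega/\pi$, and note that $a'<1/2$.

**Part I: The weights.** By (S3), the functions $e^{\pm U_\Omega}-e^{\pm\Omega^2/2}$ belong to the Hardy space $H^2$ of the upper half-plane. The Paley–Wiener theorem identifies this space with the Fourier transforms of $L^2[0,\infty)$. Hence $e^{\pm U_\Omega}$ is the transform of

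$$\chi_\pm=e^{\pm\Omega^2/2}\delta_0+\tilde\chi_\pm,\qquad\tilde\chi_\pm\in L^2[0,\infty)\text{ real},$$

and $\chi_+*\chi_-=\delta_0$. Apply Plancherel's theorem on the lines $\mathrm{Im}\,z=0$ and $\mathrm{Im}\,z=\lambda\Omega$, together with (S3), (S4) and the bound $|e^w-e^{w'}|\le|w-w'|\max(|e^w|,|e^{w'}|)$. This gives

$$\|\tilde\chi_+\|_2\le K\Omega^{5/2}m^{1/2},\qquad\|e^{-\lambda\Omega u}\tilde\chi_-(u)\|_2\le K\Omega^{5/2}m^{-\Lambda(\lambda)}.$$

Let $b$ be the restriction of $\chi_-$ to $[0,\Delta)$. Its total variation and the $L^2$ norm of its density are at most $m^{-a'+o(1)}$. Define

$$k_0=\delta_0-\chi_+*b=\chi_+*(\chi_--b).$$

The second expression shows that $k_0$ is supported on $[\Delta,\infty)$. In the first expression the atoms cancel, so $k_0$ is a function. Young's inequality and (S2) yield

$$\|k_0\|_2\le m^{1/2-a'+o(1)},\qquad|\hat k_0(\omega)-1|\le m^{-a'+o(1)}e^{\min(\omega^2,\Omega^2)/2}. \tag{S5}$$

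Set $A=\sqrt{2/\eta}$ and $k(u)=k_0(u)e^{-\eta u^2/2}\mathbf 1\{u\le A\Omega\}$. Then $\|k\|_1\le K\|k_0\|_2=o(m^{1/2-a})$.

**Part II: The error.** Let $J_\eta(z)=J(z)e^{-\eta z^2/2}$. Shift the Fourier integral of $J_\eta$ to the line $\mathrm{Im}\,z=\mathrm{sign}(\omega)\min(|\omega|,\Omega)$. For large $m$, (3) gives

$$|\hat J_\eta(\omega)|\le Km^\eta e^{-\min(\omega^2,\Omega^2)/2}\,e^{-\Omega(|\omega|-\Omega)_+}.$$

By Parseval's identity, Fourier inversion and (S5),

$$\Big|\int k_0J_\eta-J(0)\Big|\le\frac1{2\pi}\int|\hat J_\eta(-\omega)|\,|\hat k_0(\omega)-1|\,d\omega\le m^{\eta-a'+o(1)}.$$

Truncating the integral at $A\Omega$ changes it by at most $K\|k_0\|_2/m$. Both errors are $o(m^{-a})$. ∎

### S.1.3 Proof of Lemma 3.5

On the union of the upper half-plane and the disc $|w|\le1/2$, define

$$\zeta(w)=-iU'(w)=-iw+\frac w\pi\log\frac{1+w}{1-w}-\frac2\pi,\qquad\Psi(w)=\mathrm{Re}\{U(w)-wU'(w)\}.$$

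The explicit formula shows that $\Psi$ is bounded and harmonic. Also $|\mathrm{Im}\,\zeta|\le1$. This is direct on the disc, and on the half-plane $\mathrm{Im}\,\zeta$ is the Poisson integral of $-x\mathbf 1\{|x|<1\}$. Hence

$$H(w)=\Omega^{-2}\log|J(\Omega\zeta(w))|+\Psi(w)$$

is subharmonic and bounded above. We bound it in four places.

- For real $|w|<1$, we have $\mathrm{Im}\,\zeta=-w$ and $\Psi=-w^2/2$. Thus $H\le o(1)$ by (3).
- For real $|w|>1$, the value $\zeta$ is real and positive, and $\Psi=1/2$. Thus $H\le0$ except on the set $E_m$ where $\zeta>L_m$, and $H\le1$ there. The set $E_m$ consists of two intervals shrinking to $\pm1$.
- On the imaginary axis, $\zeta(i\lambda)=-(2/\pi)\{1-\lambda\arctan(1/\lambda)\}$ increases from $-2/\pi$ to $0$, and $\Psi(i\lambda)=\Lambda(\lambda)+\lambda\zeta(i\lambda)$. At the point $\lambda_1$ where $\zeta(i\lambda_1)=-2r/\pi$, we have $\Psi\le\alpha(r)<a$. Hence $H\le-\varepsilon$ on a segment $I=[i\lambda_1,i\lambda_2]$, where $\varepsilon>0$ and $\lambda_2>\lambda_1$ depend only on $r$ and $a$.
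- On the disc, $|\Psi|\le K|w|^2$ and $|\mathrm{Im}\,\zeta|\le K|w|$. Thus $H\le K|w|^2+o(1)$.

Apply the maximum principle for subharmonic functions bounded above in the half-plane with $I$ removed. Near zero, the harmonic measure of $E_m$ tends to zero uniformly. By Hopf's lemma, that of $I$ is at least a constant times $\mathrm{Im}\,w$. So in a fixed neighborhood of zero, for some $\varepsilon'>0$,

$$H(w)\le K|w|^2-\varepsilon'(\mathrm{Im}\,w)_++o(1).$$

The Poisson kernel of the circle $|w|=\varrho$, relative to uniform measure, is at least $1/3$ at points with $|w|\le\varrho/2$. At such points,

$$H(w)\le K\varrho^2-\varepsilon'\varrho/(3\pi)+o(1).$$

For small fixed $\varrho$, this is eventually below a negative constant. Since $\Psi(0)=0$, it follows that $J(\Omega\zeta(w))\to0$ on a smaller disc depending only on $r$ and $a$. The image of that disc under $\zeta$ is a neighborhood of $-2/\pi$, so it contains $-2r_1/\pi$ for some $r_1>1$. ∎

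## S.2 Proof of Theorem 3.3

Choose $r\in(c/c^*,1)$ with $a<\alpha(r)$, and take $k$ from Lemma 3.2. By (2), for large $m$ we have $t(u)\ge1+1/d$ on the support of $k$.

In the sequence model, $\mathbf s^{\rm(tr)}$ and $\mathbf s^{\rm(v)}$ are jointly Gaussian and uncorrelated, hence independent. Both have mean $\Sigma\beta$. Their covariances are $t\Sigma/n$ and $t\Sigma/\{n(t-1)\}$. Therefore

$$\mathbb E\hat C(u)=J_C(u),\qquad\mathbb E\hat D(u)=J_D(u),$$

where $J_C$ and $J_D$ are the expectations of the sums in (S1) when $x_j\sim N(\ell(u)\mu_j,t_0e^{\sigma u}I_d)$. In particular, $J_C(0)=\mathbb EC_N$ and $J_D(0)=\mathbb ED_N$.

Cauchy–Schwarz gives $\sum_j\|\mu_j\|\le\sqrt{nm}$. Lemma 3.1 then shows that $J_C$ and $J_D$ are regular, uniformly in $\beta$, $\Sigma$ and $f$. By Lemma 3.2, both biases are $o(m^{-a})$.

For each $u$, independence of the blocks gives

$$\mathrm{Var}\,\hat C(u)\le\frac{h^2}m+\frac t{n(t-1)}\le\frac{h^2}m+\frac{1+d}n\le\frac Km,\qquad\mathrm{Var}\,\hat D(u)\le\frac3m.$$

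By Minkowski's inequality, $\hat C$ and $\hat D$ have standard deviations at most $K\|k\|_1m^{-1/2}=o(m^{-a})$. Those of $C_N$ and $D_N$ are at most $m^{-1/2}=o(m^{-a})$. Chebyshev's inequality and Lemma S.1 complete the proof. ∎

## S.3 Construction of the two architectures

We first construct the signed mixture.

**Lemma S.2.** *Fix $\eta\in(0,1)$, and let $A=4/\sqrt\eta$ and $\Delta=(1+\eta)^{3/2}\,2\Omega/\pi$. There are real functions $\nu^*=\nu^*_m$, supported on $[-A\Omega,A\Omega]$, that converge pointwise to a probability density and satisfy*

$$|\nu^*(\theta)|\le Ke^{-\eta\theta^2/2},\qquad|(\nu^**\varphi)(T)|\le Km^{-(1+\eta)/2}\quad\text{for all }T\le-\Delta.$$

*Proof.* Put

$$V(z)=\frac{\exp[-(1+\eta)\{U_\Omega(z)+2i\Omega z/\pi\}]}{(1-iz)^2},\qquad g(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}V(\omega)e^{\omega^2/2-i\omega x}\,d\omega.$$

By (S2), the integrand has modulus at most $e^{-\eta\omega^2/2}$, so $g$ is uniformly bounded. It is real by the symmetry of $U$. By (S3) and dominated convergence, $g$ converges to the probability density with transform $e^{-\eta\omega^2/2}(1-i\omega)^{-2}$.

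For $x\le-(1+\eta)2\Omega/\pi$, closing the contour in the upper half-plane gives $\int_{\mathbb R}V(\omega)e^{-i\omega x}d\omega=0$. For such $x$,

$$|(g*\varphi)(x)|=\frac1{2\pi}\Big|\int_{|\omega|>\Omega}V(\omega)e^{-i\omega x}\,d\omega\Big|\le m^{-(1+\eta)/2}.$$

Let $\tilde g(\theta)=g(\sqrt{1+\eta}\,\theta)e^{-\eta\theta^2/2}$. Completing the square gives

$$(\tilde g*\varphi)(T)=\frac{e^{-\eta T^2/(2+2\eta)}}{\sqrt{1+\eta}}\,(g*\varphi)\Big(\frac T{\sqrt{1+\eta}}\Big).$$

Truncating $\tilde g$ to $[-A\Omega,A\Omega]$ changes this by $O(m^{-8})$. Divide the truncated function by the integral of its pointwise limit to obtain $\nu^*$. ∎

For a finite set $\mathcal C$ of unit vectors, let $\hat e(x)$ maximize $\langle x,e\rangle$ over $e\in\mathcal C$.

**Proposition S.3.** *Assume Condition 1, and let $B<\infty$ and $c_1>c^*$. There are priors $\pi_0,\pi_1$ on the ball $\|\mu\|^2\le Bh^2n/m$ in $\mathbb R^d$, a finite set $\mathcal C$ of unit vectors, and a cone $\mathcal A$ with the following properties.*

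*(a) The squared Hellinger distance between $\pi_0*\phi_1$ and $\pi_1*\phi_1$ is $o(1/m)$.*

*(b) Under both priors, $\|\mu\|^2/d\to P$ in probability. The prior $\pi_0$ is within $o(1)$ in total variation of a rotation-invariant law on the ball.*

*(c) A uniform direction belongs to $\mathcal A$ with probability $o(1)$. Outside $\mathcal A$, we have $\langle x,\hat e(x)\rangle^2/\|x\|^2\le P/(1+P)+o(1)$.*

*(d) Let $\mu\sim\pi_1$ and $x=\mu+\sqrt t\,\xi$, where $0<t\le1-c_1\Omega/\sqrt d$. Then $\mathbb P(x\in\mathcal A)\to1$, and $\langle\mu,\hat e(x)\rangle/\sqrt d\to\sqrt P$ in probability.*

*Proof.* Fix a small $\eta>0$, to be chosen in Part IV. Take $A$, $\Delta$ and $\nu^*$ from Lemma S.2, and let $A'=A+3$.

**Part I: An exponential family around each direction.** Set $\varepsilon=(\Omega^2/d)^{1/4}\to0$ and $v_0=1+\varepsilon$. Define $P'$ and $\rho$ by

$$\sqrt{P'd}=\sqrt{Bh^2n/m}-4\sqrt{\varepsilon d},\qquad\rho=P'/(P'+v_0).$$

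Then $P'\to P$. For a unit vector $e$, let $p_0(x\mid e)=\phi_{v_0}(x-\sqrt{P'd}\,e)$, and let $q=\phi_{P'+v_0}$. Define $T=T(x,e)$ by

$$\log\frac{p_0(x\mid e)}{q(x)}=I_0-\varsigma T,\qquad I_0=\frac d2\log\Big(1+\frac{P'}{v_0}\Big),\qquad\varsigma^2=\frac{d\rho(2-\rho)}2.$$

For $x=\sqrt{P'd}\,e+\sqrt{v_0}\,\xi$, expansion gives

$$\varsigma T=\frac\rho2(\|\xi\|^2-d)-\sqrt{\rho(1-\rho)d}\,\langle e,\xi\rangle.$$

With $\tau=\theta/\varsigma$, the log moment generating function of $T$ under $p_0$ is

$$\psi(\theta)=-\frac d2\{\log(1-\rho\tau)+\rho\tau\}+\frac{d\rho(1-\rho)\tau^2}{2(1-\rho\tau)}=(1+o(1))\frac{\theta^2}2, \tag{S6}$$

uniformly for $\theta=O(\Omega)$. The tilted density $p_\theta=p_0e^{\theta T-\psi(\theta)}$ is that of $N(b_\theta e,v_\theta I_d)$, where

$$b_\theta=\frac{1-\tau}{1-\rho\tau}\sqrt{P'd},\qquad v_\theta=\frac{v_0}{1-\rho\tau}.$$

For $|\theta|\le A'\Omega$ we have $\tau=O(\varepsilon^2)$, so $0<v_\theta-1<2\varepsilon$ for large $m$. Thus $p_\theta$ is the law of a present observation when $\mu\sim N(b_\theta e,(v_\theta-1)I_d)$.

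**Part II: The priors.** Let $\nu(\theta)=\nu^*(\theta)e^{\psi(\theta)-\theta^2/2}$. By (S6) and dominated convergence, $\nu$ converges in $L^1$ to a probability density. With $\nu_\pm$ its positive and negative parts, define

$$\nu_1=\nu_++\Omega^{-2}\mathbf 1_{[-A'\Omega,A'\Omega]},\qquad\nu_0=\nu_-+\Omega^{-2}\mathbf 1_{[-A'\Omega,A'\Omega]}.$$

Then $\nu_1$ has the same limit in $L^1$, while $\int\nu_0\to0$. Hence $Z=\int(\nu_0+\nu_1)\to1$.

Let $\mathcal C$ consist of $M=\lceil\exp\{I_0+\varsigma(\Delta+\eta\Omega)\}\rceil$ independent uniform unit vectors. Write $\mathsf E_{\mathcal C}$ for the average over $e\in\mathcal C$, and $\mathsf E$ for the average over the sphere. For $i=0,1$, set

$$\pi_i=\frac1Z\int\big\{\nu_i(\theta)\,\mathsf E_{\mathcal C}+\nu_{1-i}(\theta)\,\mathsf E\big\}\,N\big(b_\theta e,(v_\theta-1)I_d\big)\,d\theta.$$

Under each component, $\|\mu-b_\theta e\|\le2\sqrt{2\varepsilon d}$ with probability at least $1-e^{-d/2}$. On this event $\mu$ lies in the required ball. At the end of the construction we condition both priors on that ball. This changes them by at most $e^{-d/2}=o(1/m)$ in total variation, so it does not affect (a) or (d). Property (b) follows from the same bound and from $\int\nu_0\to0$.

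**Part III: The present data.** Define

$$g(x\mid e)=\int p_\theta(x\mid e)\,\nu(\theta)\,d\theta,\qquad\bar g(x\mid e)=\int p_\theta(x\mid e)\,(\nu_0+\nu_1)(\theta)\,d\theta.$$

Then $|g|\le\bar g$, and the squared Hellinger distance in (a) is at most

$$\frac1Z\int\frac{(\mathsf E_{\mathcal C}g-\mathsf Eg)^2}{\mathsf E_{\mathcal C}\bar g+\mathsf E\bar g}\,dx. \tag{S7}$$

We show that the expectation of (S7) over $\mathcal C$ is $o(1/m)$. The integrand is at most its denominator, so the set where $\mathsf E\bar g<m^{-2}q$ contributes $O(m^{-2})$. On the remaining set, split $g$ into

$$g_{\rm in}=g\mathbf 1\{T\le-\Delta\},\qquad g_{\rm out}=g\mathbf 1\{T>-\Delta\}.$$

Up to a factor of two, we may treat these parts separately.

By Cauchy–Schwarz, $g_{\rm in}$ contributes at most $2Z^{-1}\int g_{\rm in}^2/\bar g\,dx$, which does not depend on $e$. The definition of $\nu$ gives the exact identity

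$$g=p_0\int e^{\theta T-\theta^2/2}\nu^*(\theta)\,d\theta=\sqrt{2\pi}\,p_0\,e^{T^2/2}\,(\nu^**\varphi)(T).$$

For $-A'\Omega\le T\le-\Delta$, (S6) gives

$$\bar g\ge p_0\,\Omega^{-2}\int_T^{T+1}e^{\theta T-\psi(\theta)}\,d\theta\ge p_0\,e^{T^2/2}m^{-o(1)}.$$

By Lemma S.2, $|g|/\bar g\le m^{-(1+\eta)/2+o(1)}$ in this range. For $T<-A'\Omega$, use $g^2/\bar g\le|g|$. When $|\theta|\le A\Omega$, Chernoff's inequality and (S6) give $T<\theta-3\Omega$ probability at most $m^{-9/2+o(1)}$ under $p_\theta$. Therefore

$$\int g_{\rm in}^2/\bar g\,dx\le m^{-1-\eta+o(1)}+O(m^{-4})=o(1/m).$$

For the other part, note that $\psi\ge0$ and $p_\theta/q=\exp\{I_0-(\varsigma-\theta)T-\psi(\theta)\}$. On the remaining set, this gives

$$|g_{\rm out}|\le Ze^{I_0+(\varsigma+A'\Omega)\Delta}\,q\le Zm^2e^{I_0+(\varsigma+A'\Omega)\Delta}\,\mathsf E\bar g.$$

The variance of $\mathsf E_{\mathcal C}g_{\rm out}$ is at most $M^{-1}\mathsf Eg_{\rm out}^2$. Bound one factor of $g_{\rm out}^2$ by the last display and the other by $\bar g$. The expected contribution to (S7) is then at most

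$$Km^2\exp(A'\Omega\Delta-\eta\varsigma\Omega)=o(1/m),$$

because $\varsigma\asymp\sqrt d\gg\Omega$ and $\Delta=O(\Omega)$.

**Part IV: The future data.** Define

$$\Xi(x,e)=-\frac{d-1}2\log\Big(1-\frac{\langle x,e\rangle^2}{\|x\|^2}\Big),\qquad\mathcal A=\Big\{x:\max_{e\in\mathcal C}\Xi(x,e)\ge\log M+\Omega\Big\}.$$

Suppose that one of the two directions is uniform and independent of the other. Their squared cosine is then $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. Hence

$$\mathbb P(\Xi\ge z)\le e^{-z}. \tag{S8}$$

A union bound gives the first part of (c). The second follows from $2(\log M+\Omega)/(d-1)\to\log(1+P)$.

Under $\pi_1$, outside an event of probability $o(1)$, the direction $e$ is drawn from $\mathcal C$, and $\theta=O_p(1)$. Then $x=b_\theta e+\sqrt v\,\xi'$, where $\xi'$ is standard normal and

$$b_\theta=\sqrt{P'd}+O_p(1),\qquad v=v_\theta-1+t\le v_0-c_1\Omega/\sqrt d+O_p(d^{-1/2}).$$

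Split $\xi'$ into its component $\xi'_1$ along $e$ and its orthogonal part $\xi'_\perp$. We obtain

$$\Xi(x,e)=\frac{d-1}2\log\Big\{1+\frac{(b_\theta/\sqrt v+\xi_1')^2}{\|\xi'_\perp\|^2}\Big\}\ge I_0+(1+o_p(1))\frac{\rho c_1}2\,\Omega\sqrt d.$$

Since $(2-\rho)/\rho\to1+\kappa$, we also have

$$\log M+\Omega=I_0+(1+O(\eta)+o(1))\frac{\rho c^*}2\,\Omega\sqrt d.$$

Choose $\eta$ small in terms of $c_1/c^*>1$. With probability tending to one, $\langle x,e\rangle>0$ and $\Xi(x,e)\ge\log M+\Omega$. The other members of $\mathcal C$ are independent of $x$, so by (S8) the probability that any of them reaches this level is at most $e^{-\Omega}$. Thus, averaging over $\mathcal C$, we have $x\in\mathcal A$ and $\hat e(x)=e$ with probability tending to one.

Use the same $\xi'$ for all $t$. When $b_\theta/\sqrt v+\xi_1'>0$, the value $\Xi(x,e)$ increases as $t$ decreases. Also, the set where $\hat e(x)=e$ is convex, apart from ties, and contains $b_\theta e$. So success at the largest admissible $t$ implies success at every smaller $t$.

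Markov's inequality now gives a deterministic $\mathcal C$ for which (S7) is $o(1/m)$ and the failure probability is $o(1)$. Since $\langle\mu,e\rangle/\sqrt d\to\sqrt P$ in probability, this proves (a) and (d). ∎

## S.4 Proof of Theorem 3.4

Apply Proposition S.3 with $c_1\in(c^*,c)$. For large $m$, part (d) applies at $t=n/N$. Let $m'=2\lfloor m/(2B)\rfloor$. Under $\Pi_i$, draw $\mu_1,\dots,\mu_{m'}$ independently from $\pi_i$ and set the other blocks to zero. Both priors are supported on $\mathcal B$.

By (a) and subadditivity of squared Hellinger distance, the two laws of the present data have total variation distance $o(1)$ in the sequence model. Lemma S.1 then gives the first assertion.

Under either prior, the summands in (S1) are independent and of size $O(1/m)$. Thus $C_N$ and $D_N$ are within $O_p(m^{-1/2})$ of their means for every method. Define $f^*$ by $F_j=\hat e$ for $j\le m'$ and $F_j=0$ otherwise. Then $D_N=m'/m$ and

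$$R_N^2=\frac{m'}n\big(\mathbb E\langle\mu,\hat e(x)\rangle\big)^2+o_p(1),\qquad\frac{m'Pd}n\to h^2.$$

Part (d) and bounded convergence give the second assertion.

For the third assertion, (b) lets us replace $\pi_0$ by a rotation-invariant law, which changes the means in (S1) by $o(1)$. The component of $\mu$ orthogonal to $x$ then has conditional mean zero given $x$. For every bounded $F$, it follows that

$$\big(\mathbb E\langle\mu,F(x)\rangle\big)^2\le\mathbb E\frac{\langle\mu,x\rangle^2}{\|x\|^2}\cdot\mathbb E\frac{\langle F(x),x\rangle^2}{\|x\|^2}.$$

The first factor is $(1+o(1))P^2d/(P+t)$. For $F=\hat e$, the second is at most $P/(1+P)+o(1)$ by (c), which proves the bound for $f^*$. For a general method, the second factor is at most $\mathbb E\|F\|^2$. Summing over the blocks and applying Cauchy–Schwarz proves the bound on $C_N^2$.

A uniformly consistent forecast would distinguish $\Pi_0$ from $\Pi_1$ with vanishing error, contradicting contiguity. If $B=\infty$, restrict to a subclass with finite $B$ large enough that its horizon is still below $c$. ∎

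## S.5 Proof of Theorem 3.6

The function $\alpha$ is continuous on $(0,1)$. If $B=\infty$, we may therefore pass to a subclass with large finite $B$. Choose $0<r<c/c^*$ and $a'$ such that $\alpha(r)<a'<\min(a,1/2)$. Take $r_1$ from Lemma 3.5 for $(r,a')$, and apply Proposition S.3 with $c_1=c^*(1+r_1)/2$. Write $Q_i^t=\pi_i*\phi_t$.

**Part I: Separation at size $N$.** We claim that the total variation distance between $Q_0^{n/N}$ and $Q_1^{n/N}$ exceeds $m^{-a'}$ for all large $m$. Suppose that this fails along a subsequence. Use $t_0=1$ in (1), and define

$$J(u)=\int\mathbb P\big(\ell(u)\mu+e^{\sigma u/2}\xi\in\mathcal A\big)\,(\pi_1-\pi_0)(d\mu).$$

This function is regular by Lemma 3.1. Since $\mathcal A$ is a cone,

$$J(u)=Q_1^{t(u)}(\mathcal A)-Q_0^{t(u)}(\mathcal A)\quad\text{whenever }\ell(u)>0.$$

The distance between $Q_0^t$ and $Q_1^t$ is nonincreasing in $t$. Choose $L_m\to\infty$ with $L_m\Omega=o(\sqrt d)$. On $[0,L_m\Omega]$ we have $t(u)\ge1$, so (a) gives $|J|\le m^{-1/2}$. On $[-2r\Omega/\pi,0]$, (2) gives $t(u)\ge n/N$, so $|J|\le m^{-a'}$.

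Lemma 3.5 now gives $J(-2r_1\Omega/\pi)\to0$. However, $r_1c^*>c_1$, so (2), (c) and (d) show that this value tends to one. This contradiction proves the claim. Hence there is a set $\mathcal S$ with

$$Q_1^{n/N}(\mathcal S)-Q_0^{n/N}(\mathcal S)>m^{-a'}.$$

**Part II: From separation to accuracy.** Form $\Pi_0$ and $\Pi_1$ as in Section S.4. Consider two methods that vanish for $j>m'$ and, for $j\le m'$, are given by

$$F_j(x)=\frac x{2\|x\|},\qquad F_j'(x)=\{1+(-1)^j\mathbf 1_{\mathcal S}(x)\}F_j(x).$$

Both have $D_N\ge m'/(8m)$. Since $m'$ is even, the alternating terms cancel in expectation. Under $\Pi_i$, the two methods therefore have the same mean of $C_N$, and this mean is bounded away from zero by (b). Their means of $D_N$ are

$$\frac{m'}{4m}\qquad\text{and}\qquad\frac{m'}{4m}\{1+Q_i^{n/N}(\mathcal S)\}.$$

It follows that under $\Pi_i$,

$$\frac{R_N^2(F)}{R_N^2(F')}=1+Q_i^{n/N}(\mathcal S)+O_p(m^{-1/2}).$$

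Suppose that both accuracies could be forecast within $m^{-a}$ with probability tending to one, uniformly over $\mathcal B$. By Lemma S.1, the same would hold in the sequence model. The ratio of the forecasts would then estimate $1+Q_i^{n/N}(\mathcal S)$ with error $o_p(m^{-a'})$, and so would identify $i$ with vanishing error. This is impossible because the two laws of the present data have total variation distance $o(1)$. At least one of the two methods therefore has the stated property. ∎
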